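# THE COST OF PREDICTING WITH A COGNITIVE MAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cognitive map is useful when it tells an agent where its actions lead. Linear networks fitted to transitions by least squares contain such a map in their leading principal components. Yet in the interior of a homogeneous environment, their output gives every possible successor the same score. Here, we ask how much representation norm a linear network needs to predict the correct successor, and whether it can do so without a map. For every homogeneous environment of polynomial growth, we prove that the optimal cross-entropy converges to a staircase. Its steps occur at integer powers of the environment's radius $R$. Its plateaus are explicit entropies determined by a hierarchy of maps, each consistent with the actions that earlier maps leave unresolved. Exact prediction costs $\Theta(R^k)$ per state if the hierarchy resolves all actions at depth $k$, and at least $e^{cR}$ otherwise. Networks that descend a step at near-minimal cost have bounded participation ratio and carry a map in their readout. Relabelling the edges of one fixed $d$-dimensional grid produces every exponent from 1 to $d$, or makes exact prediction impossible.

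## 1 INTRODUCTION

Predicting the consequences of actions is a leading account of how cognitive maps are acquired (Recanatesi et al., 2021). Anonymous (2026) made this account exact for linear networks with one-hot state and action inputs, using the minimum-representation-norm solutions (MRNS) of Braun et al. (2025). The dominant principal components of an MRNS are the *action-consistent* coordinates, along which each action produces a fixed increment. The number of independent nonconstant ones is $d_{\text{task}}$.

Containing a map, however, differs from using it. The MRNS is a least-squares fit with nonzero residual, and its largest output need not identify the next state. This leaves open what correct prediction costs in the same norm, and whether action-consistent coordinates have any bearing on that cost.

The closest work is that of Ratzon & Barak (2025), who trained deep linear networks on such inputs with cross-entropy. They related the learned geometry to the prediction horizon and noted that cyclic environments are not linearly separable. Bhattacharjee & Dasgupta (2020) showed that a single relation has a translational embedding if it is acyclic, but not if it is a directed cycle. Zhao et al. (2024) linked next-token prediction to norm minimization under margin constraints when every context has its own free embedding. Zhang & Li (2026) derived accuracy plateaus from the abelianization of a finite group for sequence models that ignore input order. None of these results determines the norm needed for a given loss on an action-labelled graph.

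Here, we determine this trade-off for all homogeneous environments of polynomial growth (Theorems 2.3 and 2.4) and show what it forces on the representation (Theorem 2.5). We then apply the theory to relabelled grids and to two environments in which prediction succeeds without a map.

## 2 THEORETICAL RESULTS

### 2.1 THE MINIMAL LEAST-SQUARES REPRESENTATION DOES NOT SELECT THE NEXT STATE

**Assumption 1 (homogeneity).** States are the elements of an infinite group $\Gamma$. The actions form a generating set $\mathcal A$ of finite size $m$, containing the stay action $1$. Action $a$ takes $s$ to $sa$.

Let $|s|$ be the distance from $1$ in the undirected transition graph. Put $\mathcal S_R=\{s:|s|\le R\}$ and $N=N_R=|\mathcal S_R|$.

**Assumption 2 (polynomial growth).** $N_R$ is bounded by a polynomial in $R$.

The task of radius $R$ contains each transition within $\mathcal S_R$ once. Extra stay transitions at boundary states make every state a target exactly $m$ times, so the assumptions of Anonymous (2026) hold.

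The columns of $X$ are the $mN$ concatenated one-hot inputs. A two-layer linear network, of any width, has hidden representation $H=W_1X$. Write $u_s,v_a$ for the columns of $W_1$ and $w_t$ for the rows of the readout $W_2$. The score of target $t$ and the *cost* are

$$z(s,a,t)=\langle w_t,u_s+v_a\rangle,\qquad \mathcal C=\frac{\|H\|_F^2+\|W_2\|_F^2}{N}.$$

Thus $\mathcal C$ is the MRNS objective per state. Throughout, $c$ and $C$ denote positive constants independent of $R$ and of the network.

**Proposition 2.1.** *Under Assumptions 1 and 2, every MRNS satisfies $z(s,a,sb)=1/m$ for all $a,b\in\mathcal A$ and $|s|\le R-3$. Each of its principal components explains a fraction $O(1/N)$ of the variance.*

A proof is given in Appendix D.1. We therefore keep the cost and replace least squares by a requirement on prediction. Let $\mathcal L$ be the sample mean of the cross-entropy

$$\ell(s,a)=\log\sum_{t\in\mathcal S_R}e^{z(s,a,t)-z(s,a,sa)}.$$

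Call a network *exact* if $z(s,a,sa)\ge z(s,a,t)+1$ for every sample and every $t\ne sa$. With $\inf\emptyset=\infty$, define

$$\mathcal L_R^*(\beta)=\inf\{\mathcal L:\mathcal C\le\beta\},\qquad \mathcal C_R^*=\inf\{\mathcal C:\text{the network is exact}\}.$$

### 2.2 A HIERARCHY OF TASK COORDINATES DETERMINES THE COST OF PREDICTION

A map distinguishes two actions when it gives them different increments. Actions that it leaves together may be distinguished by a second map, which need only be consistent with those actions.

**Definition 2.2.** We define successively finer partitions of $\mathcal A$, starting from $\Pi_0=\{\mathcal A\}$. Given blocks $B_0\supseteq\dots\supseteq B_{n-1}$ with $B_i\in\Pi_i$, an *order-$n$ coordinate* for $B_{n-1}$ is a function $f:\Gamma\to\mathbb R$, with increments $\delta:B_{n-1}\to\mathbb R$, such that for all $s$,

$$f(sa)-f(sb)=\delta(a)-\delta(b)\qquad(a,b\in B_{n-1}),\tag{1}$$

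$$|f(sa)-f(sb)|\le C_f(1+|s|)^{n-1-i}\qquad(a,b\in B_i,\ 0\le i<n).\tag{2}$$

Two actions of $B_{n-1}$ share a block of $\Pi_n$ if every such coordinate gives them equal increments. The *depth* $k$ is the least index with $\Pi_n=\Pi_k$ for all $n\ge k$. The *unresolved entropy* is

$$h_n=\sum_{B\in\Pi_n}\frac{|B|}{m}\log|B|.$$

Order-one coordinates are precisely the action-consistent coordinates on $\Gamma$. The spaces of increments compatible on $\mathcal S_R$ decrease with $R$ and eventually equal the space for $\Gamma$. Hence $h_1<h_0=\log m$ exactly when $d_{\text{task}}>0$ for large $R$. Otherwise $k=0$.

**Theorem 2.3.** *Under Assumptions 1 and 2, for every non-integer $\alpha>0$,*

$$\lim_{R\to\infty}\mathcal L_R^*(R^\alpha)=h_{\lfloor\alpha\rfloor}.$$

*More precisely, for each integer $j\ge0$, we have $\mathcal L_R^*(\beta_R)\to h_j$ whenever $\beta_R/\max(R^j,\log R)\to\infty$ and $\beta_R=o(R^{j+1})$. For $j=k$, the last condition can be relaxed to $\log\beta_R=o(R)$.*

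**Theorem 2.4.** *Under Assumptions 1 and 2, if $h_k=0$ then $\mathcal C_R^*=\Theta(R^k)$. If $h_k>0$, then $\mathcal C_R^*\ge e^{cR}$ for all large $R$.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

Thus, each further factor of $R$ in cost gives access to one further order of coordinates. When $d_{\text{task}}=0$, no network of subexponential cost asymptotically improves on the loss of a uniform guess among the successors.

### 2.3 EFFICIENT PREDICTORS CARRY A MAP IN THEIR READOUT

The preceding theorems relate cost to the maps that a task admits. We next show that an efficient network itself contains one.

**Theorem 2.5.** *Under Assumptions 1 and 2, fix $j\ge1$ and $K,\varepsilon>0$. Consider a network with $\mathcal C\le KR^j$. Suppose that $\mathcal L\le h_{j-1}-\varepsilon$, or that the network is exact with $j=k$ and $h_k=0$. For large $R$, there is a unit vector $\mathbf n$, parallel to some $v_a-v_b$, with the following properties.*

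1. *A fraction at least $c$ of the hidden variance lies along $\mathbf n$. In particular, the participation ratio is bounded independently of $R$.*
2. *The mean readout displacements*
$$\widehat\delta(g)=\frac1N\sum_s\mu(s)\langle w_{sg}-w_s,\mathbf n\rangle,\qquad g\in\mathcal A,$$
*satisfy $R\|\widehat\delta\|\ge c\|W_2\|_F/\sqrt N$. They lie within $C\|\widehat\delta\|/R$ of the increment vector of an action-consistent coordinate.*

*Here $\mu:\mathcal S_{R-1}\to[0,1]$ is a window that equals 1 on $\mathcal S_{R/2}$ and does not depend on the network.*

A proof is given in Appendix B.4. The second property says that the readout has an action-consistent trend whose amplitude across the environment is comparable to the root-mean-square length of a readout vector.

## 3 RESULTS FOR SPECIFIC TASKS

Proofs of the propositions in this section are given in Appendix D.

### 3.1 ACTION LABELS ALONE SET THE COST EXPONENT OF A GRID

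In a city with alternating one-way streets, a step can be labelled "east" or "with the traffic". To compare such labellings, let $G$ be a directed graph without self-loops on the axes $\{1,\dots,d\}$. On $\mathbb Z^d$, let action $\pm e_i$ move $s$ to

$$s\pm\epsilon_i(s)e_i,\qquad \epsilon_i(s)=(-1)^{\sum_{l\to i}s_l}.$$

An arrow $l\to i$ means that each step along axis $l$ reverses the controls for axis $i$. Every $G$ gives the same unlabelled transitions, and hence the same successor representation under a uniform policy.

**Proposition 3.1.** *Let $J_j$ be the set of axes at which some directed walk with $j$ edges ends. Then*

$$h_j=\frac{2|J_j|+1}{2d+1}\log(2|J_j|+1).$$

*If $G$ is acyclic and its longest path has $k$ vertices, then $\mathcal C_R^*=\Theta(R^k)$. If $G$ has a directed cycle, no exact network exists for $R\ge d$.*

| Planar labelling | $d_{\text{task}}$ | Successive plateaus | $\mathcal C_R^*$ |
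|---|---|---|---|
| Compass directions | 2 | $\log5,\ 0$ | $\Theta(R)$ |
| Alternating rows | 1 | $\log5,\ \frac35\log3,\ 0$ | $\Theta(R^2)$ |
| Alternating rows and columns | 0 | $\log5$ | $\infty$ |

Task dimensionality does not determine the exponent. An outward star and a directed path both give $d_{\text{task}}=1$, but their costs are $\Theta(R^2)$ and $\Theta(R^d)$.

### 3.2 THE STAIRCASE CAN SKIP A STEP

Consider states $(n,p,q,r)\in\mathbb Z^4$. Action $x$ increments $n$, action $y$ adds $(1,n,\binom n2)$ to $(p,q,r)$, and action $g$ increments $r$. Together with stay, these define a task on a nilpotent group $\mathbb Z^3\rtimes\mathbb Z$.

The coordinates $n$ and $p$ resolve all actions except stay and $g$. The identity $y^lx^ly^{-2l}x^ly^lx^{-2l}=g^{l^3}$ shows that any coordinate resolving this pair grows at least cubically. Order-two coordinates grow at most quadratically, whereas $r$ is an order-three coordinate. Therefore $h_1=h_2>h_3=0$ and $\mathcal C_R^*=\Theta(R^3)$, although the actions split only twice. This is why Definition 2.2 needs condition (2).

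### 3.3 PREDICTION WITHOUT A MAP IS POSSIBLE, AND ITS COST DEPENDS ON GROWTH

The exponential alternative in Theorem 2.4 can occur with finite cost, and Assumption 2 cannot be dropped.

**Proposition 3.2.** *There is a three-action environment satisfying Assumptions 1 and 2 with $d_{\text{task}}=0$ for large $R$ and $\mathcal C_R^*=e^{\Theta(R)}$.*

**Proposition 3.3.** *There is a three-action environment satisfying Assumption 1 with $d_{\text{task}}=0$ for large $R$ and $\mathcal C_R^*=O(R)$.*

The second environment is built from symmetries of the hyperbolic plane. It has a coordinate whose increments are approximately constant, which is enough for prediction, but no nonconstant coordinate whose increments are exactly constant.

## 4 DISCUSSION

Action-consistent coordinates were introduced to describe the principal components of a least-squares solution. Our results give them a functional role: in homogeneous environments of polynomial growth, they determine which actions a linear network can resolve at cost proportional to the radius. Higher-order coordinates account for every further gain at subexponential cost. Two labellings of the same graph can therefore make very different demands on neural activity, which offers a normative reason to prefer one.

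Several limitations remain. First, the theory concerns optimal linear networks of unrestricted width, and makes no claim about training dynamics or nonlinear networks. Second, it requires homogeneity, and its constants depend on the environment. Third, we do not determine the loss within a step, where the budget is a fixed multiple of $R^j$. Finally, when $h_k>0$, we give no general criterion separating exponentially costly tasks from impossible ones.

**Reproducibility statement.** All results are analytical. The appendices give the proofs and state the external theorems used.

# APPENDIX

## A WINDOWS AND UNRESOLVED ACTIONS

We use four classical consequences of Assumptions 1 and 2.

- $\Gamma$ has a torsion-free nilpotent normal subgroup $\Lambda$ of finite index (Gromov, 1981). It is a lattice in a simply connected nilpotent Lie group (Malcev, 1949).
- $N_R/R^d$ tends to a positive limit for some integer $d$ (Pansu, 1983; Breuillard, 2014).
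- In exponential coordinates $x_i$ adapted to the lower central series, with weights $n_i$, we have $1+|\lambda|\asymp1+\max_i|x_i(\lambda)|^{1/n_i}$ on $\Lambda$ (Guivarc'h, 1973).
- Word length in a finitely generated subgroup of $\Gamma$ is bounded by a polynomial in word length in $\Gamma$ (Osin, 2001, after passing to finite index).

Let $\mathbb R\Gamma$ be the algebra of finite sums $\xi=\sum_s\xi(s)s$, with product $(\mu\xi)(s)=\sum_g\mu(sg^{-1})\xi(g)$. Functions on $\Gamma$ are exactly its linear functionals, through $f(\xi)=\sum_s\xi(s)f(s)$.

Let $\omega$ consist of the elements with total sum zero. Let $I$ consist of those with sum zero on every coset of $\Lambda$. Both are two-sided ideals. By normality, $I^p$ is spanned by the products $(\lambda_1-1)\cdots(\lambda_p-1)g$ with $\lambda_i\in\Lambda$ and $g\in\Gamma$.

**Lemma A.1.** *If $f$ vanishes on $I^{p+1}$, then $|f(s)|\le C(1+|s|)^p$.*

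*Proof.* For $p=0$, $f$ is constant on each of finitely many cosets. For $p\ge1$ and $\lambda$ in a finite symmetric generating set of $\Lambda$, the function $s\mapsto f(s\lambda)-f(s)$ vanishes on $I^p$. By induction it is $O((1+|s|)^{p-1})$. Write $s$ as a coset representative followed by $O(1+|s|)$ generators, and telescope. □

**Lemma A.2.** *Fix $0<\rho'<\rho<1$. For large $R$ there is a window $\mu:\Gamma\to[0,1]$, equal to 1 on $\mathcal S_{\rho'R}$ and to 0 outside $\mathcal S_{\rho R}$, such that*

$$\|\mu\xi\|_\infty\le C_\xi R^{-p}\quad(\xi\in I^p),\qquad \|\mu\xi\|_\infty\le C_\xi R^{-1}\quad(\xi\in\omega).$$

*Proof.* Take a smooth compactly supported $\phi\ge0$ that equals 1 where $\max_i|x_i|\le1$. Put $\phi_r(x)=\phi((x_i/r^{n_i})_i)$ for $r\ge1$.

By the Baker–Campbell–Hausdorff formula, a left-invariant vector field has the form $\sum_iP_i(x)\partial_i$, where $P_i$ has weighted degree at most $n_i-1$. In the rescaled coordinates, it is $1/r$ times a polynomial field with uniformly bounded coefficients. Hence $p$ left-invariant derivatives of $\phi_r$ are uniformly $O(r^{-p})$.

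A difference $F(x\lambda^{-1})-F(x)$ is an integral of right translates of a left-invariant derivative of $F$. Right translation preserves the space of left-invariant fields. Thus $\phi_r(\lambda_1-1)\cdots(\lambda_p-1)$ is also uniformly $O(r^{-p})$.

On $\Lambda$, this function is supported on $O(r^d)$ points, while $\sum_\Lambda\phi_r\ge cr^d$. Normalizing $\phi_r|_\Lambda$ therefore gives a probability measure $\nu$ on $\mathcal S_{Cr}$ with $\|\nu\xi\|_1\le C_\xi r^{-p}$ for $\xi\in I^p$.

Let $\sigma$ be the uniform probability measure on a set of coset representatives. Then $\sigma I^p\subseteq I^p$ and $\sigma\omega\subseteq I$. Take $\mu=\mathbf 1_{\mathcal S_{(\rho+\rho')R/2}}\,\nu\sigma$, with $r$ a sufficiently small fixed multiple of $R$. The support conditions hold, and $\|\mu\xi\|_\infty\le\|\nu\sigma\xi\|_1$ gives both bounds. □

**Lemma A.3.** *(a) Let $n\ge1$ and $a,b\in B_n\subseteq\dots\subseteq B_0$, where $B_i\in\Pi_i$. Then*

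$$a-b=\sum_{i=0}^{n-1}\sum_{a',b'\in B_i}\xi_{i,a',b'}(a'-b'),$$

*with $\xi_{i,a',b'}\in I^{n-i}$ for $i\le n-2$ and $\xi_{n-1,a',b'}\in\omega$.*

*(b) If $a,b\in B\in\Pi_k$, then $a-b=\sum_{a',b'\in B}\xi_{a',b'}(a'-b')$ with all $\xi_{a',b'}\in\omega$.*

*Proof.* (a) The possible right-hand sides form a subspace. If $a-b$ lies outside it, some functional $f$ vanishes on it and has $f(a)\ne f(b)$.

For $a',b'\in B_{n-1}$, the function $s\mapsto f(sa')-f(sb')$ vanishes on $\omega$ and is therefore constant. This gives (1) with $\delta=f|_{B_{n-1}}$. For $a',b'\in B_i$ with $i\le n-2$, it vanishes on $I^{n-i}$, and Lemma A.1 gives (2). So $f$ is an order-$n$ coordinate separating $a$ from $b$, a contradiction.

(b) Otherwise, the same argument gives $f$ satisfying (1) on $B$ with $f(a)\ne f(b)$. Let $\Gamma_B$ be generated by the elements $b'^{-1}a'$ with $a',b'\in B$. By (1), $f(tg)-f(t)=\chi(g)$ for $g\in\Gamma_B$, where $\chi:\Gamma_B\to\mathbb R$ is a homomorphism.

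On each coset $t\Gamma_B$, subtract a constant so that $f$ vanishes at a shortest element $t_0$. This preserves (1) and gives $f(t)=\chi(t_0^{-1}t)$ with $|t_0^{-1}t|\le2|t|$. Polynomial distortion yields $|f(t)|\le C(1+|t|)^p$ for some integer $p$.

Now set $n=k+p+1$. Condition (2) holds for $i<k$ by this bound, and for $i\ge k$ because $B_i=B$. Hence $\Pi_n$ separates $a$ from $b$, contradicting the definition of $k$. □

## B PROOFS FOR THE LOWER BOUNDS AND READOUT GEOMETRY

### B.1 MARGINS AS DIFFERENCES OF THE READOUT

For $s\in\mathcal S_{R-1}$ and $B\subseteq\mathcal A$, define

$$D_{ab}(s)=z(s,a,sa)-z(s,a,sb),\qquad M_B=\sum_{a,b\in B}D_{ab},\qquad \overline M_B=\sum_{a,b\in B}|D_{ab}|,$$

$$\mathcal E=\frac1N\sum_{s\in\mathcal S_{R-1}}\sum_{a,b\in\mathcal A}\max(-D_{ab}(s),0).$$

Since $\ell(s,a)\ge\max(-D_{ab}(s),0)$, we have $\mathcal E\le m^2\mathcal L$. Exact networks have $\mathcal E=0$. For any $\mu:\mathcal S_{R-1}\to[0,1]$,

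$$\frac1N\sum_s\mu\overline M_B\le\frac1N\sum_s\mu M_B+2\mathcal E.\tag{3}$$

Put $\psi_{ab}(t)=\langle w_t,v_a-v_b\rangle$, extended by zero outside $\mathcal S_R$. Linearity gives $\psi_{ab}(t)=z(s,a,t)-z(s,b,t)$ for every $s$, and so

$$\psi_{ab}(sa')-\psi_{ab}(sb')=(D_{ab'}-D_{aa'}+D_{ba'}-D_{bb'})(s).$$

Consequently, for $a,b,a',b'\in B$,

$$M_B(s)=\frac12\sum_{a,b\in B}[\psi_{ab}(sa)-\psi_{ab}(sb)],\qquad |\psi_{ab}(sa')-\psi_{ab}(sb')|\le\overline M_B(s).\tag{4}$$

The first identity is the cancellation underlying cyclic monotonicity (Rochet, 1987).

Comparing the samples $(s,a)$ and $(s,b)$ gives $\|H\|_F^2\ge N_{R-1}\|v_a-v_b\|^2/2$. Therefore

$$\|v_a-v_b\|^2\le C\mathcal C,\qquad \|\psi_{ab}\|_1\le\sqrt N\,\|W_2\|_F\|v_a-v_b\|\le CN\mathcal C.\tag{5}$$

Multiply the identity of Lemma A.3(a) on the left by $\mu$, apply $\psi_{ab}$, and sum over $a,b\in B_n$. By (4),

$$\Big|\sum_s\mu(s)M_{B_n}(s)\Big|\le\sum_{i=0}^{n-1}\sum_\xi\sum_s|(\mu\xi)(s)|\,\overline M_{B_i}(s).\tag{6}$$

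Here $\xi$ runs over the finite list of coefficients with index $i$, which does not depend on $R$. The inequality holds whenever $\mu$ and all $\mu\xi$ are supported in $\mathcal S_{R-1}$.

### B.2 EACH ORDER LOSES A FACTOR OF R

Fix $j$ and $\eta\in(0,1/2)$. Choose radii

$$1>\rho_{-1}>\rho_{-1}'>\rho_0>\rho_0'>\dots>\rho_j>\rho_j'=1-\eta,$$

and take the corresponding windows $\mu_{-1},\dots,\mu_j$ from Lemma A.2. For fixed $\xi$, large $R$ and $i<n$, the window $\mu_i$ equals 1 on the support of $\mu_n\xi$. With $\Pi_{-1}=\Pi_0$, put

$$T_n=\frac1N\sum_{B\in\Pi_n}\Big|\sum_s\mu_n(s)M_B(s)\Big|.$$

By (4), $\sum_s\mu M_{\mathcal A}=\frac12\sum_{a,b}\psi_{ab}(\mu(a-b))$. Since $a-b\in\omega$, Lemma A.2 and (5) give

$$T_{-1},\,T_0\le C\mathcal C/R.\tag{7}$$

For $1\le n\le j$, combining (6), Lemma A.2 and (3) gives $T_n\le C\sum_{i=0}^{n-1}R^{i-n}(T_i+\mathcal E)$. By induction,

$$T_n\le C\big(R^{-n}T_0+\mathcal E/R\big).\tag{8}$$

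For $a\in B\in\Pi_n$, Jensen's inequality gives

$$\ell(s,a)\ge\log\sum_{b\in B}e^{-D_{ab}(s)}\ge\log|B|-\frac1{|B|}\sum_{b\in B}D_{ab}(s).$$

Weighting by $\mu_n(s)$ and using $\ell\ge0$, we obtain

$$\mathcal L\ge h_n\frac{N_{(1-\eta)R}}{N_R}-T_n.\tag{9}$$

Suppose that $\mathcal C=o(R^{j+1})$. Along any sequence with bounded loss, (7) and (8) give $T_j\to0$. Hence $\liminf\mathcal L\ge(1-\eta)^dh_j$. Letting $\eta\to0$ proves the lower bound of Theorem 2.3 for these budgets.

Suppose instead that $h_k=0$ and the network is exact. Then $k\ge1$, and $\Pi_{k-1}$ has a block with at least two actions, on which $M_B\ge2$. Thus $c\le T_{k-1}\le C\mathcal C/R^k$. This is the polynomial lower bound of Theorem 2.4.

### B.3 THE LAST PLATEAU PERSISTS AT SUBEXPONENTIAL COST

Let $L$ bound the word lengths in the supports of the coefficients in Lemma A.3(b). For $\tau\in(0,1)$ and large $R$, put

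$$\theta=e^{-\tau(\eta R-L-1)},\qquad \mu(s)=\Big(e^{-\tau(|s|-(1-\eta)R)_+}-\theta\Big)_+.$$

Then $\mu=1-\theta$ on $\mathcal S_{(1-\eta)R}$, and every $\mu\xi$ is supported in $\mathcal S_{R-1}$. The function $\log(\mu+\theta)$ changes by at most $\tau$ along an edge. Since each $\xi$ has total sum zero, $|\mu\xi|\le C\tau(\mu+\theta)$ pointwise.

For $B\in\Pi_k$, let $T=N^{-1}|\sum_s\mu M_B|$. The derivation of (6), now using Lemma A.3(b), gives

$$T\le\frac{C\tau}{N}\sum_{s\in\mathcal S_{R-1}}(\mu+\theta)\overline M_B\le C_0\tau(T+\mathcal E+\theta\mathcal C).$$

The second step uses (3) and the bound $\sum_sM_B\le CN\mathcal C$ from (4) and (5). The constant $C_0$ is independent of $\tau$. For $\tau\le1/(2C_0)$, we conclude that

$$T\le2C_0\tau(\mathcal E+\theta\mathcal C).\tag{10}$$

For an exact network and $|B|\ge2$, this reads $c\le\theta\mathcal C$. It proves the exponential bound of Theorem 2.4.

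For a general network, the argument for (9) gives

$$\mathcal L\ge(1-\theta)h_k\frac{N_{(1-\eta)R}}{N_R}-C\tau(\mathcal L+\theta\mathcal C).$$

If $\mathcal C\le e^{o(R)}$, then $\theta\mathcal C\to0$. Letting $R\to\infty$ and then $\tau,\eta\to0$ gives $\liminf\mathcal L\ge h_k$. □

### B.4 PROOF OF THEOREM 2.5

Use the windows of Section B.2 with $\eta$ small, and take $\mu=\mu_0$. Under either hypothesis, $\mathcal E\le C$ and $T_{j-1}\ge c$, by (9) or by exactness. By (8), $T_0\ge cR^{j-1}$. Some pair $a,b$ therefore satisfies

$$|\psi_{ab}(\mu_0(a-b))|\ge cNR^{j-1}.\tag{11}$$

Lemma A.2 gives $\|\psi_{ab}\|_1\ge cNR^j$. Together with (5) and $\|W_2\|_F^2\le KNR^j$, this yields $\|v_a-v_b\|\asymp R^{j/2}$. Let $\mathbf n=(v_a-v_b)/\|v_a-v_b\|$.

The centered sum of squares of hidden activity along $\mathbf n$ is at least $N_{R-1}\|v_a-v_b\|^2/2\ge cNR^j$. The total over all directions is at most $KNR^j$. This proves the first claim.

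Next put $y(g)=N^{-1}\psi_{ab}(\mu_0(g-1))=\|v_a-v_b\|\,\widehat\delta(g)$. By (11), $\|y\|\ge cR^{j-1}$. Hence $R\|\widehat\delta\|\ge cR^{j/2}\ge c\|W_2\|_F/\sqrt N$.

Let $\zeta\in\mathbb R^{\mathcal A}$ be orthogonal to all action-consistent increment vectors. Every order-one coordinate annihilates $\sum_g\zeta(g)(g-1)$. By the separation argument of Lemma A.3, this element is a sum of terms $\xi(a'-b')$ with $\xi\in\omega$ and $a',b'\in\mathcal A$. As in (6),

$$|\langle\zeta,y\rangle|\le C(T_{-1}+\mathcal E)/R\le CR^{j-2}\le C\|y\|/R.$$

Applying this to an orthonormal basis of such vectors $\zeta$ completes the proof. □

## C PROOFS FOR THE UPPER BOUNDS

**Lemma C.1.** *Suppose that $z(s,a,t)=U_s(t)+V_a(t)$, where $U_s$ is supported on $s\mathcal A$ and $|U|,|V|\le Q$. Then a network of cost at most $(m+1)^2Q$ has these scores.*

*Proof.* In $\mathbb R^N\oplus\mathbb R^m$, take

$$u_s=(U_s/\sqrt Q,\,0),\qquad v_a=(0,\,\sqrt Q\,e_a),\qquad w_t=\big(\sqrt Q\,e_t,\,(V_a(t))_a/\sqrt Q\big).$$

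Each of the $mN$ hidden vectors and $N$ readout vectors has squared norm at most $(m+1)Q$. □

We combine an adjacency term with coordinates, as Bhattacharjee & Dasgupta (2020) do for one acyclic relation. Giving priority to earlier coordinates parallels the construction of group orders from successive homomorphisms (Burns & Hale, 1972).

Fix $j\ge0$. For $1\le n\le j$ and $B\in\Pi_{n-1}$, the order-$n$ coordinates form a vector space. A generic combination, suitably scaled, has $(\delta(a)-\delta(b))^2\ge2$ whenever $\Pi_n$ separates $a,b\in B$. For $a\in B$, call this coordinate $f_{n,a}$ and its increment $\delta_n(a)$. Condition (2) with $i=0$ gives $|f_{n,a}|\le CR^n$ on $\mathcal S_R$.

For a constant $\kappa\ge1$, define

$$z_0(s,a,t)=2\cdot\mathbf 1[t\in s\mathcal A],\qquad z_n(s,a,t)=2\delta_n(a)f_{n,a}(t)-\sum_b\delta_n(b)^2\,\mathbf 1[t=sb],$$

$$z=\sum_{n=0}^j(\kappa R)^{j-n}z_n.$$

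By Lemma C.1, these scores cost $O(R^j)$.

Consider a competitor $t\ne sa$, and write $\Delta_n=z_n(s,a,sa)-z_n(s,a,t)$. If $t=sb$ and $a,b$ share a block of $\Pi_{n-1}$, then (1) gives $\Delta_n=(\delta_n(a)-\delta_n(b))^2$. In particular, successors from the same block of $\Pi_j$ tie.

For any other competitor, set $l=0$ if $t\notin s\mathcal A$. If $t=sb$, let $l\le j$ be the first index at which $a$ and $b$ are separated. Then

$$\Delta_n=0\quad(n<l),\qquad \Delta_l\ge2,\qquad |\Delta_n|\le CR^{n-l}\quad(n>l).$$

The last bound follows from (2) with $i=l-1$, or from $|f_{n,a}|\le CR^n$ when $l=0$. For sufficiently large $\kappa$, the total margin is therefore at least

$$(\kappa R)^{j-l}\Big(2-C\sum_{n>l}\kappa^{l-n}\Big)\ge(\kappa R)^{j-l}\ge1.$$

If $j=k$ and $h_k=0$, the network is exact. This completes Theorem 2.4.

For Theorem 2.3, multiply the scores by $\lambda=c\beta_R/R^j$, with $c$ small enough that Lemma C.1 gives cost at most $\beta_R$. For $a\in B\in\Pi_j$,

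$$\ell(s,a)\le\log\big(|B|+me^{-\lambda}+Ne^{-\lambda R^j}\big)=\log|B|+o(1).$$

Since $N_{R-1}/N_R\to1$, each action has limiting frequency $1/m$. Hence $\limsup\mathcal L\le h_j$. □

## D PROOFS FOR THE LEAST-SQUARES SOLUTION AND THE EXAMPLES

### D.1 PROOF OF PROPOSITION 2.1

Let $Y$ contain the one-hot targets. The MRNS output is the least-squares fit $Z=YX^+X$. The nonzero eigenvalues of $HH^\top$ are the nonzero singular values of $Z$ (Braun et al., 2025; Anonymous, 2026, Theorem 2.2).

Fix $|t|\le R-2$. The function $\mathbf 1[t\in s\mathcal A]/m$ depends only on $s$, so it lies in the row space of $X$. The residual $\mathbf 1[sa=t]-\mathbf 1[t\in s\mathcal A]/m$ sums to zero over the samples with any given state, and over those with any given action. This function is therefore row $t$ of $Z$, which proves the first claim.

Each such row has unit norm. All singular values of $Z$ are at most $\sqrt m$, because $YY^\top$ is $m$ times the identity. Hence $\operatorname{tr}HH^\top\ge N_{R-2}/\sqrt m$. Centering removes at most $\sqrt m$ from the trace and does not increase the largest eigenvalue. □

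### D.2 PROOF OF PROPOSITION 3.1

The law $s*t=s+(\epsilon_i(s)t_i)_i$ makes $\mathbb Z^d$ a group, since $\epsilon_i(s*t)=\epsilon_i(s)\epsilon_i(t)$. Its transition graph is the ordinary grid, so Assumptions 1 and 2 hold. For acyclic $G$, these are the fundamental groups of real Bott manifolds (Choi et al., 2017).

We show by induction that $\Pi_j$ consists of singletons and the block $\{\text{stay}\}\cup\{\pm e_i:i\in J_j\}$. On this block, normalize $\delta(\text{stay})=0$, so that $\delta(-e_i)=-\delta(e_i)$.

If $i\in J_j$ has no incoming arrow from $J_j$, then $f(s)=\epsilon_i(s)s_i$ has increment $\pm1$ under $\pm e_i$ and zero under the rest of the block. It grows linearly, so (2) holds. Thus $e_i$ and $-e_i$ become singletons.

If $l\to i$ with $l\in J_j$, there are two cases. When $i\not\to l$, the action sequence $(e_i,e_l,e_i,-e_l)$ is a loop. When $i\to l$, both $(e_i,e_l,e_i,e_l)$ and $(e_i,-e_l,e_i,-e_l)$ are loops. Either case forces $\delta(e_i)=0$. These axes are exactly $J_{j+1}$, which completes the induction. Theorem 2.4 gives the cost for acyclic $G$.

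For the last claim, write the scores of an exact network as $U_s(t)+V_a(t)$. Let $l\to i$, and take opposite corners $s,r$ of a unit square in the $(i,l)$-plane. Their neighbors $s',r'$ along axis $i$ within the square are reached by the same action. Adding the inequalities for "$s'$ beats $r'$ from $s$" and "$r'$ beats $s'$ from $r$" cancels $V$:

$$U_s(s')+U_r(r')>U_s(r')+U_r(s').$$

Sum over both diagonals of all such squares in $\{0,1\}^d\subseteq\mathcal S_R$. The total of $U$ on the directed $i$-edges of this cube exceeds its total on the directed $l$-edges. These inequalities cannot hold around a directed cycle of $G$. □

### D.3 PROOF OF PROPOSITION 3.2

Let $\Gamma$ be generated by two permutations $a,b$ of $\{1,2,3,4\}\times\mathbb Z$, acting on the right. Call the two coordinates *type* and *height*. Each entry below gives the new type and the change of height. The last column assigns to each type a ranking of the actions.

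| Type | stay | $a$ | $b$ | Ranking, highest first |
|---|---|---|---|---|
| 1 | $(1,0)$ | $(1,-4)$ | $(3,-5)$ | stay, $a$, $b$ |
| 2 | $(2,0)$ | $(3,2)$ | $(4,1)$ | $b$, $a$, stay |
| 3 | $(3,0)$ | $(4,1)$ | $(1,-1)$ | $a$, stay, $b$ |
| 4 | $(4,0)$ | $(2,1)$ | $(2,5)$ | $a$, $b$, stay |

The element $a$ has infinite order. The elements fixing all types form a finite-index normal subgroup $\Lambda\le\mathbb Z^4$. Hence Assumptions 1 and 2 hold.

The height changes in each column sum to zero, so every vector in $\Lambda$ has coordinate sum zero. Conjugation permutes the four coordinates transitively. The conjugates of any element of $\Lambda$, taken over $\Gamma/\Lambda$, therefore sum to zero. Every homomorphism $\Gamma\to\mathbb R$ thus vanishes on $\Lambda$, and hence everywhere. An action-consistent coordinate is a constant plus such a homomorphism. So $d_{\text{task}}=0$ for large $R$, and Theorem 2.4 gives $\mathcal C_R^*\ge e^{cR}$.

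For the upper bound, give state $t$ the type and the height $y(t)$ of the point $(1,0)t$. Then $|y(t)|\le5R$. Let $r_t(g)\in\{1,2,3\}$ be the rank of action $g$ for that type, with 3 highest.

Inspection of the four rows shows that successors have distinct heights, and that

$$y(sg')>y(sg)\quad\Longrightarrow\quad r_{sg'}(g')>r_{sg'}(g).$$

Set $V_g(t)=10^{y(t)}(r_t(g)-4)$ and $U_s(sg')=10^{y(sg')}(\frac92-r_{sg'}(g'))$, with $U_s=0$ elsewhere. The correct successor scores $\frac12 10^{y(sg)}$. Non-successors and higher successors have negative scores, while lower successors score at most $\frac14 10^{y(sg)}$. Every margin is thus at least $\frac14 10^{-5R}$. Rescaling and applying Lemma C.1 gives $\mathcal C_R^*\le C\,10^{10R}$. □

### D.4 PROOF OF PROPOSITION 3.3

We use lifts of the $(2,3,7)$ triangle group, following the classical example of Thurston (1974) and Bergman (1991). Its action on the boundary of the hyperbolic plane gives orientation-preserving circle homeomorphisms $\bar a\ne1$ and $\bar b$ with $\bar a^2=\bar b^3=(\bar a\bar b)^7=1$.

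The displacement of any lift to $\mathbb R$ varies by less than 1. Choose lifts $a,b$ whose displacements are everywhere within 2 of $\delta(a)=20$ and $\delta(b)=40$. Put $\delta(1)=0$, $\mathcal A=\{1,a,b\}$ and $\Gamma=\langle a,b\rangle$, acting on the right.

The elements $a^2$, $b^3$ and $(ab)^7$ are translations by integers $p$, $q$ and $r$. The integer $p$ is odd. Otherwise some lift of $\bar a$ would be an increasing involution of $\mathbb R$, and hence the identity.

On the integer translations in $\Gamma$, a homomorphism $\chi:\Gamma\to\mathbb R$ is multiplication by some $\gamma$. The identity $\chi(a)+\chi(b)=\chi(ab)$ gives $\gamma(21p+14q-6r)=0$. The bracket is odd, so $\gamma=0$ and $\chi=0$. Hence $d_{\text{task}}=0$ for large $R$.

Finally, let $f(t)$ be the image of $0$ under $t$. Then $|f|\le42R$ on $\mathcal S_R$ and $|f(sg)-f(s)-\delta(g)|\le2$. Take

$$z(s,g,t)=2\delta(g)f(t)+\sum_{g'\in\mathcal A}\big(\kappa R-\delta(g')^2\big)\mathbf 1[t=sg'].$$

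The margin over another successor is at least $20^2-2\cdot40\cdot4=80$. For a sufficiently large constant $\kappa$, the margin over a non-successor is at least 1. Lemma C.1, which does not use Assumption 2, gives $\mathcal C_R^*=O(R)$. □
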